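# Adaptive FSFIR: Sharp Minimax Rates for Slicing-Free Inverse Regression with an Unknown Eigenbasis

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional slicing-free inverse regression (FSFIR) estimates the central subspace of a functional predictor through the martingale difference divergence operator (MDDO). Suppose the covariance eigenvalues are at least of order $j^{-\alpha}$ and the index coefficients are at most of order $j^{-\beta}$. Tian et al. prove a squared-error rate slower than $n^{-(2\beta-1)/(2\alpha+2\beta+1)}$, for an estimator that is given the population eigenfunctions. We determine the minimax rate with unknown eigenfunctions for all $\alpha>1$ and $\beta>1/2$, in terms of two further exponents that measure how crowded the spectrum is. Under sub-Gaussian design, one data-driven version of FSFIR attains this rate without knowing any exponent and without logarithmic loss. Under the spectral assumptions of Tian et al., the rate is $n^{-(2\beta-1)/(2\alpha+2\beta-1)}$, and fourth moments suffice to reach it. Under the usual eigenvalue spacing condition, the rate $n^{-(2\beta-1)/(\alpha+2\beta)}$ was known for sliced estimators when $\beta>\alpha/2+1$. We show that it is attainable exactly when $\beta\ge(\alpha-1)/4$, and we identify the slower rate below this threshold.

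## 1 Introduction

Many learning problems take a curve as input, such as a physiological recording, a spectrum or a sensor trace. Often the response depends on that curve through only a few linear functionals. Their span is the central subspace, and a basic question is how many observations are needed to recover it.

Existing guarantees leave three issues open.

1. *An oracle basis and a slow rate.* The main theorem of Tian et al. [1, Theorem 3] gives FSFIR the rate $n^{-(2\beta-1)(1-2\gamma)/(2\alpha+2\beta+1)}$ for small $\gamma>0$. (Their $\alpha_1,\alpha_2$ are our $\alpha,\beta$.) The estimator projects onto population eigenfunctions, which are not observed.
2. *A restricted parameter range.* Chen et al. [2] obtain the minimax rate $n^{-(2\beta-1)/(\alpha+2\beta)}$, in probability, with empirical eigenfunctions. They require a scalar response, a sliced stability condition, the spacing $\lambda_j-\lambda_{j+1}\gtrsim j^{-\alpha-1}$, and $\beta>\alpha/2+1$.
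3. *Unknown tuning.* Both results choose the cutoff using $\alpha$ and $\beta$.

We address all three. Learning the eigenbasis turns out to have a polynomial cost on part of the parameter range, and we compute that cost.

**Major Contributions.**

- **Sharp minimax rates.** Theorems 1 and 2 give matching bounds over a four-exponent family of models, which includes the spectral conditions of both [1] and [2].
- **Adaptive algorithm.** One slicing-free estimator attains all these rates in expectation. The response may be multivariate, and the constants do not depend on its dimension.
- **An exact threshold.** For sub-Gaussian design, the condition $\beta>\alpha/2+1$ of [2] is replaced by the necessary and sufficient condition $\beta\ge(\alpha-1)/4$.
- **Guarantees under fourth moments.** Theorem 3 improves the rate of [1] with neither its oracle nor its tail assumptions. It also extends the rate of [2] to $\beta>\alpha/2$ under the predictor moment condition used there.

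**Organization.** Section 3 factorizes the MDDO, and Section 4 reduces subspace estimation to a regression problem. Section 5 states the algorithm and the theorems, and Section 6 discusses them. All proofs are in the appendices.

**Notations.** Let $\mathcal H=L^2[0,1]$. We write $xy^*$ for the operator $z\mapsto\langle y,z\rangle x$, $\|T\|$ for the operator norm, and $T^\dagger$ for the pseudo-inverse. For a subspace $V$, let $P_V$ be the orthogonal projection and $T_V=P_VTP_V$. For random elements, $\|U\|_r=(\mathbb E\|U\|^r)^{1/r}$ and $\operatorname{cov}(U,W)=\mathbb E[(U-\mathbb EU)(W-\mathbb EW)^*]$. The same quantity under an empirical distribution is $\widehat{\operatorname{cov}}$. Constants in $\lesssim$ and $\asymp$, and generic constants $c,C$, depend only on the parameters $\alpha,\beta,p,\kappa,d,L,K$ introduced below. Throughout,
$$s=2\beta-1 .$$

## 2 Related Work

**Inverse Regression and MDD.** Sliced inverse regression is due to Li [4], and its functional version to Ferré and Yao [5]. Martingale difference divergence was introduced by Shao and Zhang [6]. The MDDO and the FSFIR estimator on a given subspace are taken from [1]. The closest optimality result is [2].

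**Reduction to Linear Regression.** Wang and Lian [7] connect functional sliced inverse regression to functional linear regression. Regression operators are also the basis of nonlinear dimension reduction in [8] and of its sharpened rates in [9]. We use this viewpoint together with the known equivalence of distances and kernels [10].

**Rates for Functional Linear Regression.** The rate $n^{-(2\beta-1)/(\alpha+2\beta)}$, the spacing condition and the restriction $\beta>\alpha/2+1$ come from Hall and Horowitz [3]. Without spacing, our exponent agrees with that of Blanchard and Mücke [11] for linear inverse learning under a source condition of order $s/(2\alpha)$. So the two extreme exponents below have precedents in linear models. To our knowledge, the intermediate regime and its boundaries are new even there.

**Perturbation and Adaptation.** Hucker and Wahl [12] compare empirical and oracle principal component regression in prediction risk. Our perturbation lemma, a relative form of the Davis–Kahan argument [13], is in the same spirit. The selection rule is that of Goldenshluger and Lepski [14]. For adaptive functional linear regression, see [15, 16]. Rotating a covariance operator is a standard device in lower bounds for PCA [17]; we rotate it together with the index.

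## 3 The MDDO as a Squared Cross-Covariance

**Setup & Spectral Representation.** Let $(X,Y)\in\mathcal H\times\mathbb R^q$ with $\mathbb EX=0$. Write $\Gamma=\operatorname{cov}(X,X)=\sum_j\lambda_j\phi_j\phi_j^*$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\{\phi_j\}$ is an orthonormal basis. Let $\Pi_j$ project onto $\operatorname{span}\{\phi_1,\dots,\phi_j\}$. Fix $L\ge1$.

**Assumption 1 (Moments).** $\mathbb E\|X\|^4\le L$ and $\mathbb E\|Y\|^2\le L$.

We observe $2n$ independent copies of $(X,Y)$, with $n\ge3$, and split them into two equal halves. The *pilot half* supplies only its empirical covariance $\widetilde\Gamma$. The *main half* has centered predictors $Z_i=X_i-\bar X$ and empirical covariance $\widehat\Gamma$. With $(X',Y')$ an independent copy of $(X,Y)$, the MDDO and its estimate are
$$M=-\mathbb E\big[XX'^*\,\|Y-Y'\|\big],\qquad \widehat M=-\frac1{n^2}\sum_{i,l=1}^nZ_iZ_l^*\,\|Y_i-Y_l\|.$$

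The kernel $\|y\|+\|y'\|-\|y-y'\|$ is continuous and positive semi-definite [10]. It therefore equals $\langle\Phi(y),\Phi(y')\rangle$ for a continuous map $\Phi$ into a separable Hilbert space $\mathcal F$. In particular, $\|\Phi(y)\|^2=2\|y\|$.

**Lemma 1 (Factorization).** Let $G=\operatorname{cov}(X,\Phi(Y))$ and $\widehat G=\widehat{\operatorname{cov}}(X,\Phi(Y))$. Under Assumption 1, $M=GG^*$ and $\widehat M=\widehat G\widehat G^*$.

## 4 Slicing-Free Estimation via Regression

### 4.1 The Central Subspace

**Assumption 2 (Linearity and Coverage).** The central subspace $\mathcal S$ has dimension $d$, and $Y$ is independent of $X$ given $P_{\mathcal S}X$. For each $x\in\mathcal H$, $\mathbb E[\langle x,X\rangle\mid P_{\mathcal S}X]$ is linear in $P_{\mathcal S}X$. The $d$-th eigenvalue of $M$ is at least $1/L$.

**Assumption 3 (Decay).** For some $\alpha>1$, $\beta>1/2$ and some orthonormal basis $b_1,\dots,b_d$ of $\mathcal S$,
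$$\lambda_j\ge j^{-\alpha}/L,\qquad |\langle b_i,\phi_j\rangle|\le Lj^{-\beta}\qquad\text{for all }i,j.$$

Every distribution covered by [1, Theorem 3] satisfies Assumptions 1–3 for some $L$. Indeed, coverage gives $\operatorname{rank}M=d$ by [1, Theorem 2], summability of the eigenvalues forces $\alpha>1$, and orthonormalizing a basis changes only constants.

**Lemma 2 (Regression Operator).** Under Assumptions 1–3, $G=\Gamma B$ for an operator $B:\mathcal F\to\mathcal H$ with image $\mathcal S$. Moreover, $\|B\|\lesssim1$ and $\|(I-\Pi_j)B\|\lesssim j^{-s/2}$.

### 4.2 From Regression Error to Subspace Error

For a finite-dimensional $V\subset\mathcal H$, let $\widehat\gamma_1,\dots,\widehat\gamma_d$ be the leading eigenfunctions of $\widehat M_V$. Define
$$\widehat{\mathcal S}_V=\operatorname{span}\{\widehat\Gamma_V^\dagger\widehat\gamma_1,\dots,\widehat\Gamma_V^\dagger\widehat\gamma_d\},\qquad \widehat B_V=\widehat\Gamma_V^\dagger\widehat G,$$
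with $\widehat{\mathcal S}_V=\{0\}$ if $\operatorname{rank}\widehat M_V<d$. The estimator of [1] is the case $V=\operatorname{Im}\Pi_m$. The loss is $\ell(\widehat{\mathcal S})=\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|$, which is at most 1.

**Lemma 3 (Reduction).** Under Assumptions 1–3, for every sample and every finite-dimensional $V$,
$$\ell(\widehat{\mathcal S}_V)\lesssim\|\widehat B_V-B\|+\|\widehat\Gamma-\Gamma\|.$$

## 5 Algorithm and Minimax Guarantees

### 5.1 The Adaptive FSFIR Estimator

Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the eigenvalues of $\widetilde\Gamma$, and let $V_m$ be the span of its first $m$ eigenfunctions.

> **Algorithm 1 (Adaptive FSFIR).** Input: the data, $d$, and a constant $A$.
>
> 1. From the pilot half, compute $v_m=\sqrt{(m+\log n)/(n\tilde\lambda_m)}$ and $\mathcal I=\{m\ge1:v_m\le1\}$. If $\mathcal I$ is empty, return $\{0\}$.
> 2. From the main half, compute $\delta(m,m')=\|T\widehat MT\|^{1/2}$ for $m\le m'$ in $\mathcal I$, where $T=\widehat\Gamma_{V_{m'}}^\dagger-\widehat\Gamma_{V_m}^\dagger$.
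> 3. Set $D(m)=\max_{m'\in\mathcal I,\,m'\ge m}\big(\delta(m,m')-Av_{m'}\big)_+$.
> 4. Let $\widehat m$ minimize $D(m)+Av_m$ over $\mathcal I$. Return $\widehat{\mathcal S}=\widehat{\mathcal S}_{V_{\widehat m}}$.

Each step is a finite matrix computation, and $\Phi$ is never evaluated.

### 5.2 Sample Complexity and Optimality

Let $\mathcal N(t)=\sum_j\lambda_j/(\lambda_j+t)$ be the effective dimension.

**Assumption 4 (Spectral Crowding).** For some $p\in[1/\alpha,1]$ and $\kappa\in[\alpha,\infty]$,
$$\mathcal N(t)\le Lt^{-p}\quad(t>0),\qquad \lambda_j-\lambda_{j+1}\ge j^{-\kappa-1}/L\quad(j\ge1).$$
The second condition is omitted when $\kappa=\infty$.

For $p=1$, the first condition follows from Assumption 1. Thus $(p,\kappa)=(1,\infty)$ is the spectral setting of [1], and $(1,\alpha)$ is that of [2].

We use two tail conditions, each with a constant $K$:

- **(K)** $\mathbb E\langle X,\phi_j\rangle^4\le K\lambda_j^2$ for all $j$.
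- **(SG)** $\|\langle X,x\rangle\|_r\le K\sqrt r\,\|\Gamma^{1/2}x\|$ and $\|Y\|_r\le Kr$ for all $x\in\mathcal H$ and $r\ge2$.

Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–4 and (SG). Define
$$\boxed{\;\theta=\max\Big\{\alpha+1,\ (1+p)\min\Big(\alpha,\frac{2\kappa-s}{3}\Big)\Big\},\qquad r_n=n^{-s/(s+\theta)}.\;}$$

**Theorem 1 (Adaptive Upper Bound).** There is $A_0$, depending only on $K$, such that for every $A\ge A_0$ and all admissible $\alpha,\beta,p,\kappa,L$, Algorithm 1 satisfies
$$\sup_{\mathcal P}\mathbb E\,\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|^2\lesssim A^2r_n .$$

**Theorem 2 (Lower Bound).** Let $d,q\ge1$, and let $L,K$ exceed constants depending only on $\alpha,\beta,p,\kappa,d$. For all large $n$,
$$\inf_{\widehat{\mathcal S}}\sup_{\mathcal P}\mathbb P\big(\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|^2\ge c\,r_n\big)\ge\tfrac34,$$
where the infimum is over all estimators. If the estimator is also given $\Gamma$, the same bound holds with $n^{-s/(\alpha+2\beta)}$ in place of $r_n$.

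**Interpretation.** The minimax risk is therefore of order $r_n$. The main special cases are as follows.

| Spectral setting | Exponent $s/(s+\theta)$ |
|---|---|
| $p=1$, $\kappa=\infty$, as in [1] | $\dfrac{2\beta-1}{2\alpha+2\beta-1}$ |
| $p=1$, $\kappa=\alpha$, as in [2], with $\beta\ge(\alpha-1)/4$ | $\dfrac{2\beta-1}{\alpha+2\beta}$ |
| $p=1$, $\kappa=\alpha$, with $\beta<(\alpha-1)/4$ | $\dfrac{3(2\beta-1)}{4\alpha+2\beta-1}$ |
| $p=1/\alpha$, so that $\lambda_j\asymp j^{-\alpha}$, ties allowed | $\dfrac{2\beta-1}{\alpha+2\beta}$ |

Informally, squared error $k^{-s}$ requires finding the signal carried by eigenfunctions with index of order $k$. These can sit inside a cluster of $t^{-p}$ eigenvalues of size $t$. Regressing on the whole cluster takes $k^st^{-1-p}$ observations. Separating the relevant eigenfunctions from the cluster takes $k^{2\kappa}t^{2-p}$. The two costs agree at $t^3=k^{s-2\kappa}$, which explains the third in the formula for $\theta$.

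### 5.3 Guarantees under Fourth Moments

**Theorem 3.** Let Assumptions 1–3 hold.

**(i) No spacing.** Suppose either that $p=1$, or that (K) holds and $\mathcal N(t)\le Lt^{-p}$ for all $t>0$. Let $t=n^{-\alpha/(s+(1+p)\alpha)}$ and $m=\#\{j:\tilde\lambda_j>t\}$. Then
$$\mathbb E\,\ell(\widehat{\mathcal S}_{V_m})^2\lesssim n^{-s/(s+(1+p)\alpha)}.$$

**(ii) Oracle basis.** Under (K), the estimator of [1], with $V=\operatorname{Im}\Pi_m$ and $m\asymp n^{1/(\alpha+2\beta)}$, satisfies $\mathbb E\,\ell(\widehat{\mathcal S}_V)^2\lesssim n^{-s/(\alpha+2\beta)}$.

**(iii) Spacing.** Suppose (K) and Assumption 4 hold with $2\kappa<\alpha+2\beta$. For deterministic $m\asymp n^{1/(\alpha+2\beta)}$, we have $\ell(\widehat{\mathcal S}_{V_m})^2=O_{\mathbb P}(n^{-s/(\alpha+2\beta)})$, uniformly over these distributions.

Part (i) with $p=1$ applies to every distribution in [1, Theorem 3] and always gives a faster rate. For example, when $\alpha=\beta=2$, the exponent in [1] is below $1/3$. Part (i) gives $3/7$ without the oracle, and part (ii) gives $1/2$ with it. By Theorem 2, neither can be improved.

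## 6 Discussion

**Unknown Dimension.** One may replace $d$ by the number $\widehat d$ of eigenvalues of $\widehat M$ that are at least $1/\log n$. For large $n$, Weyl's inequality for singular values shows that $\widehat d\ne d$ implies $\|\widehat G-G\|^2\ge1/\log n$. By Lemma 4 below, this has probability $O(n^{-1}\log n)$, so all the upper bounds remain valid.

**Consequence for Linear Regression.** For $d=1$, the distributions in Appendix F are Gaussian linear models whose slopes have squared distances $\gtrsim r_n$. The lower bound therefore also applies to slope estimation. In [3, Theorem 2], the uniform rate $n^{-s/(\alpha+2\beta)}$ is stated for ridge regression, with the proof omitted and only a lower bound assumed on the eigenvalues. Our case $(p,\kappa)=(1,\infty)$ shows that this statement needs a further spectral hypothesis. Theorem 1 of [3] is unaffected.

**Limitations and Future Directions.** We prove adaptivity and the full range of rates only under (SG), and choosing $A$ requires a bound on $K$. We have not determined the minimax rate under (K) alone for all spacing exponents. The dimension $d$ and the signal strength are held fixed. The paper is theoretical, and we make no claim about numerical performance.

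# Supplementary Materials

The loss is bounded, so it suffices to prove the upper bounds for $n$ larger than a constant. We often use $\lambda_1\le\operatorname{tr}\Gamma\le\sqrt L$.

## A Proofs of Lemmas 1–3

**Proof of Lemma 1.** Since $\mathbb EX=0$, we have $GG^*=\mathbb E[XX'^*\langle\Phi(Y),\Phi(Y')\rangle]$. The terms containing $\|Y\|$ or $\|Y'\|$ alone vanish by independence and centering, which leaves $M$. The empirical identity follows in the same way from $\sum_iZ_i=0$. ∎

**Proof of Lemma 2.** If $x\perp\Gamma\mathcal S$, then $\langle x,X\rangle$ is uncorrelated with $P_{\mathcal S}X$. Linearity gives $\mathbb E[\langle x,X\rangle\mid P_{\mathcal S}X]=0$, and conditional independence gives $\mathbb E[\langle x,X\rangle\mid Y]=0$. Hence $G^*x=0$, so $\operatorname{Im}G\subset\Gamma\mathcal S$. Equality holds because $\operatorname{rank}G=\operatorname{rank}M\ge d$. Set $B=(\Gamma|_{\mathcal S})^{-1}G$.

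Assumption 3 gives $\|(I-\Pi_j)P_{\mathcal S}\|^2\le dL^2j^{-s}/s$. Choose a constant $j_0$ for which this is at most $3/4$. Then $\|\Gamma b\|\ge\lambda_{j_0}\|b\|/2\gtrsim\|b\|$ on $\mathcal S$. Thus $\|B\|\lesssim\|G\|\le\|X\|_2\|\Phi(Y)\|_2\lesssim1$. The tail bound follows from $B=P_{\mathcal S}B$. ∎

**Proof of Lemma 3.** Let $\delta=\|\widehat B_V-B\|+\|\widehat\Gamma-\Gamma\|$. We may assume that $\delta$ is below a small constant. The image of $P_V\widehat G$ lies in $\operatorname{span}\{P_VZ_i\}=\operatorname{Im}\widehat\Gamma_V$, so
$$P_V\widehat G=\widehat\Gamma_V\widehat B_V .$$

Let $v$ be a unit vector in the $d$-dimensional space $(\ker G)^\perp$. Then $\langle Bv,\Gamma Bv\rangle\ge\|Gv\|^2/\lambda_1\ge L^{-3/2}$. For $x=\widehat B_Vv\in V$, it follows that $\|x\|\lesssim1$ and $\langle x,\widehat\Gamma x\rangle\ge L^{-3/2}-C\delta\ge c$. Hence $\|P_V\widehat Gv\|\ge\langle x,\widehat\Gamma x\rangle/\|x\|\ge c$. So the $d$-th singular value of $P_V\widehat G$ is at least $c$.

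Let $\widehat{\mathcal F}$ be the span of the leading $d$ right singular vectors of $P_V\widehat G$. By Lemma 1, $\widehat{\mathcal S}_V=\widehat B_V\widehat{\mathcal F}$. For a unit vector $w\in\widehat{\mathcal F}$,
$$\|\widehat B_Vw\|\ge\|P_V\widehat Gw\|/\|\widehat\Gamma\|\ge c,\qquad\|(I-P_{\mathcal S})\widehat B_Vw\|\le\delta .$$
Thus $\dim\widehat{\mathcal S}_V=d$ and $\|(I-P_{\mathcal S})P_{\widehat{\mathcal S}_V}\|\lesssim\delta$. For subspaces of equal finite dimension, this norm equals $\ell(\widehat{\mathcal S}_V)$. ∎

## B Concentration Inequalities

**Lemma 4.** For centered Hilbert-valued $U,W$ and $n$ independent copies of $(U,W)$,
$$\mathbb E\|\widehat{\operatorname{cov}}(U,W)-\operatorname{cov}(U,W)\|^2\le8\|U\|_4^2\|W\|_4^2/n .$$

*Proof.* The error equals $n^{-1}\sum_i(U_iW_i^*-\mathbb EUW^*)-\bar U\bar W^*$. The first term has mean squared Hilbert–Schmidt norm at most $\|U\|_4^2\|W\|_4^2/n$. Expanding the fourth power gives $\mathbb E\|\bar U\|^4\le3\|U\|_4^4/n^2$, and likewise for $W$. By Cauchy–Schwarz, the second term has mean square at most $3\|U\|_4^2\|W\|_4^2/n^2$. ∎

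We use two published inequalities for i.i.d. centered elements of a separable Hilbert space.

*Covariance bound* [18, Theorem 9]. Suppose $U$ has trace-class covariance $\Sigma$, and $\|\langle U,x\rangle\|_r\le K\sqrt r\|\langle U,x\rangle\|_2$ for all $x$ and $r\ge2$. For $n,u\ge1$, with probability at least $1-e^{-u}$,
$$\Big\|\frac1n\sum_iU_iU_i^*-\Sigma\Big\|\le C_K\|\Sigma\|(\sqrt z+z),\qquad z=\frac{\operatorname{tr}\Sigma/\|\Sigma\|+u}{n}.\tag{1}$$

*Bernstein's inequality* [19]. If $\mathbb E\|\xi\|^r\le r!H^r/2$ for all integers $r\ge2$, then for $u>0$,
$$\mathbb P\big(\|\bar\xi\|>2H(\sqrt{u/n}+u/n)\big)\le2e^{-u}.\tag{2}$$

**Lemma 5.** Assume (SG). Let $U$ be a bounded linear image of $X$ whose covariance satisfies $\|\Sigma\|\le1$. If $\eta=(\operatorname{tr}\Sigma+\log n)/n\le1$, then $\|\widehat{\operatorname{cov}}(U,U)-\Sigma\|\le C_K\sqrt\eta$ with probability at least $1-2n^{-2}$.

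*Proof.* Apply (1) with $u=2\log n$. For the centering term, note that $\sqrt n\,\bar U$ has covariance $\Sigma$ and is sub-Gaussian with constant $CK$. Applying (1) to this single observation gives $\|\bar U\|^2\le C_K\eta$. ∎

## C Estimation Error on a Fixed Subspace

For a subspace $V$ of finite dimension $m\ge1$, define
$$a_V=\|(I-P_V)B\|,\quad \mu_V=\min_{x\in V,\|x\|=1}\langle x,\Gamma x\rangle,\quad W=(\Gamma_V^\dagger)^{1/2}X,\quad h_V=\|W\|_4^2 .$$
Then $\operatorname{cov}(W,W)=P_V$. Call $V$ *balanced* if $\langle x,\Gamma x\rangle\le4\mu_V\|x\|^2$ for all $x\perp V$.

**Proposition 1.** Let Assumptions 1–3 hold, and let $V$ be deterministic and balanced.

(a) $\mathbb E\,\ell(\widehat{\mathcal S}_V)^2\lesssim a_V^2+h_V/(n\mu_V)$.

(b) Under (SG), there are $c_0,C_0>0$, depending only on $K$, with the following property. If $\eta=(m+\log n)/n\le c_0$, then with probability at least $1-8n^{-2}$,
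$$\|\widehat B_V-B\|\le3a_V+C_0\sqrt{\eta/\mu_V}.$$

*Proof.* Let $B_V=\Gamma_V^\dagger G$. Then
$$B_V-B=-(I-P_V)B+\Gamma_V^\dagger\Gamma(I-P_V)B .$$
We have $\|\Gamma_V^\dagger\Gamma^{1/2}\|^2=1/\mu_V$ and $\|\Gamma^{1/2}(I-P_V)\|^2\le4\mu_V$. Hence $\|B_V-B\|\le3a_V$, and in particular $\|B_V\|\lesssim1$.

The residual $R=\Phi(Y)-\mathbb E\Phi(Y)-B_V^*X$ is centered and satisfies $\operatorname{cov}(W,R)=0$. On the event $\mathsf G=\{\|\widehat{\operatorname{cov}}(W,W)-P_V\|\le1/2\}$,
$$\widehat B_V-B_V=(\Gamma_V^\dagger)^{1/2}\,\widehat{\operatorname{cov}}(W,W)^\dagger\,\widehat{\operatorname{cov}}(W,R).$$
Therefore, on $\mathsf G$,
$$\|\widehat B_V-B\|\le3a_V+2\mu_V^{-1/2}\|\widehat{\operatorname{cov}}(W,R)\|.\tag{3}$$

(a) Assumption 1 gives $\|R\|_4\lesssim1$. By Lemma 4,
$$\mathbb E\|\widehat{\operatorname{cov}}(W,R)\|^2\lesssim h_V/n,\qquad\mathbb P(\mathsf G^c)\lesssim h_V^2/n,\qquad\mathbb E\|\widehat\Gamma-\Gamma\|^2\lesssim1/n .$$
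Since $1\le h_V\le\sqrt L/\mu_V$, the last two bounds are $O(h_V/(n\mu_V))$. Now combine (3) with Lemma 3.

(b) Lemma 5 gives $\mathbb P(\mathsf G^c)\le2n^{-2}$ if $c_0$ is small. Since $B_V^*X$ and $R$ are uncorrelated, $\|B_V^*X\|_2\le\|\Phi(Y)\|_2$. Apply Minkowski's inequality in $L^{r/2}$ to the squared coordinates of $B_V^*X$. With (SG), this gives $\|B_V^*X\|_r\le K\sqrt r\|B_V^*X\|_2$. Also $\|\Phi(Y)\|_r\le\sqrt{2Kr}$. Hence $\|R\|_r\le C_K\sqrt r$.

For a unit vector $x\in V$, the element $\xi=\langle x,W\rangle R$ is therefore centered with $\|\xi\|_r\le C_Kr$. Apply (2) with $u=m\log5+2\log n$ at each point of a $1/2$-net of the unit sphere of $V$, of size at most $5^m$. This gives $\|n^{-1}\sum_iW_iR_i^*\|\le C_K\sqrt\eta$ with probability at least $1-2n^{-2}$. The same argument bounds each of $\|\bar W\|$ and $\|\bar R\|$ by $C_K\sqrt\eta$, with the same probability. Insert these bounds in (3). ∎

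## D Perturbation of the Pilot Eigenspaces

Write $\Delta=\widetilde\Gamma-\Gamma$, $Q_m=I-P_{V_m}$ and $a_m=a_{V_m}$. For $t>0$, put
$$\epsilon_t=\|(\Gamma+tI)^{-1/2}\Delta(\Gamma+tI)^{-1/2}\|.$$
This is the covariance estimation error for $U_t=(\Gamma+tI)^{-1/2}X$, whose covariance has norm at most 1 and trace $\mathcal N(t)$. It is also the smallest constant such that
$$|\langle x,\Delta x\rangle|\le\epsilon_t\big(\langle x,\Gamma x\rangle+t\|x\|^2\big)\quad\text{for all }x.\tag{4}$$
So $\epsilon_t$ is nonincreasing in $t$. When $\epsilon_t<1$, the min–max principle gives
$$|\tilde\lambda_j-\lambda_j|\le\epsilon_t(\lambda_j+t).\tag{5}$$

**Lemma 6.**

(a) If $\epsilon_t\le1/8$ and $\tilde\lambda_m\ge t$, then $V_m$ is balanced and $\mu_{V_m}\ge\tilde\lambda_m/2$.

(b) For all $j,m$, we have $(\lambda_j-\tilde\lambda_{m+1})\|Q_m\Pi_j\|\le\|\Delta\|$.

(c) If $\epsilon_t\le1/8$ and $\min(\lambda_{m+1},\tilde\lambda_{m+1})\le t<\lambda_j$, then
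$$\|Q_m\Pi_j\|\le5\epsilon_t\Big(1+\frac t{\lambda_j-t}\Big).$$

(d) If $k$ is a power of two and $\mathcal D_k=\{1,2,4,\dots,k\}$, then
$$a_m\lesssim k^{-s/2}+\sum_{j\in\mathcal D_k}j^{-s/2}\|Q_m\Pi_j\|.$$

*Proof.* (a) By (4), unit vectors in $V_m$ satisfy $\langle x,\Gamma x\rangle\ge\frac79\tilde\lambda_m$. Unit vectors in $V_m^\perp$ satisfy $\langle x,\Gamma x\rangle\le\frac97\tilde\lambda_m$.

(b) Let $T=\sum_{i\le j}\lambda_i^{-1}\phi_i\phi_i^*$. Since $\Pi_j=\Gamma T$ and $Q_m$ commutes with $\widetilde\Gamma$,
$$Q_m\Pi_j=(Q_m\widetilde\Gamma)(Q_m\Pi_j)T-Q_m\Delta T .$$
Taking norms gives
$$(\lambda_j-\tilde\lambda_{m+1})\|Q_m\Pi_j\|\le\lambda_j\|Q_m\Delta T\|\le\|\Delta\|.\tag{6}$$

(c) By (5), $\tilde\lambda_{m+1}\le(1+2\epsilon_t)t$. By (4), $\Gamma+tI\preceq(\widetilde\Gamma+tI)/(1-\epsilon_t)$, so $\|Q_m(\Gamma+tI)^{1/2}\|^2\le3t$. Also $\|(\Gamma+tI)^{1/2}T\|^2\le2/t$. Hence $\|Q_m\Delta T\|\le\sqrt6\,\epsilon_t$.

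If $\lambda_j-t\ge4\epsilon_tt$, then $\lambda_j-\tilde\lambda_{m+1}\ge(\lambda_j-t)/2$, and the first inequality in (6) proves the claim. Otherwise the claimed bound exceeds 1 and holds trivially.

(d) Apply $Q_m$ to the decomposition
$$B=\Pi_1B+\sum_{j\in\mathcal D_k,\,j\ge2}\Pi_j(I-\Pi_{j/2})B+(I-\Pi_k)B$$
and use Lemma 2. ∎

When $\kappa<\infty$, summing the gaps in Assumption 4 gives a constant $c_1>0$ with
$$\lambda_j-\lambda_{2j}\ge c_1j^{-\kappa}.\tag{7}$$

## E Proof of Theorem 1

### E.1 An Oracle Inequality

Let $t_0=(\log n)/n$. Since $\mathcal N(t_0)\le\sqrt L\,n/\log n$, Lemma 5 shows that for large $n$, $\epsilon_{t_0}\le1/8$ with probability at least $1-2n^{-2}$. We work on this event.

Each $m\in\mathcal I$ has $\tilde\lambda_m\ge(m+\log n)/n\ge t_0$. By Lemma 6(a), $V_m$ is balanced and $\mu_{V_m}\ge\tilde\lambda_m/2$. Moreover,
$$m^2/n\le m\tilde\lambda_m\le2m\mu_{V_m}\le2\operatorname{tr}\Gamma,$$
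so $m\lesssim\sqrt n$.

Condition on the pilot half and apply Proposition 1(b) to every $m\in\mathcal I$. Take $A_0=\max(1,3C_0)$ and write $\widehat B_m=\widehat B_{V_m}$. With probability at least $1-C/n$,
$$\|\widehat B_m-B\|\le3a_m+Av_m/2\qquad\text{for all }m\in\mathcal I.\tag{8}$$

By Lemma 1, $\delta(m,m')=\|\widehat B_{m'}-\widehat B_m\|$. The sequence $a_m$ is nonincreasing and $v_m$ is increasing, so (8) gives $D(m)\le6a_m$. Fix $m\in\mathcal I$ and use the definition of $\widehat m$:

- If $\widehat m\ge m$, then $\delta(m,\widehat m)\le D(m)+Av_{\widehat m}\le2D(m)+Av_m$.
- If $\widehat m<m$, then $\delta(\widehat m,m)\le D(\widehat m)+Av_m\le D(m)+2Av_m$.

Together with (8), this yields
$$\|\widehat B_{\widehat m}-B\|\le15a_m+3Av_m\qquad\text{for all }m\in\mathcal I.\tag{9}$$

### E.2 Existence of a Good Cutoff

Let $k$ be the largest power of two not exceeding $n^{1/(s+\theta)}$, and let $\tau=k^{-\theta/(1+p)}$. Then
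$$\tau^{-1-p}/n=k^\theta/n\le k^{-s}\lesssim r_n .\tag{10}$$
We choose a deterministic pair $(m,t)$ according to the size of $\lambda_k$.

*Case A: $\lambda_k\ge\tau/L$.* Take $t=\lambda_k/2$ and $m=\#\{j:\lambda_j>t\}$. Then $m\le2\mathcal N(t)$, so $m/t\lesssim\tau^{-1-p}=k^\theta$.

*Case B: $\lambda_k<\tau/L$.* Take $m=2k$ and $t=\lambda_{2k}\le\tau$. Then $m/t\lesssim k^{\alpha+1}\le k^\theta$. In this case, Assumption 3 forces $\tau>k^{-\alpha}$, that is, $\theta<(1+p)\alpha$. The definition of $\theta$ then gives
$$\kappa<\infty,\qquad 2\kappa-s\le3\theta/(1+p).\tag{11}$$

In both cases,
$$m\ge k,\qquad\lambda_{m+1}\le t\le\lambda_m,\qquad t\gtrsim k^{-\alpha},\qquad m/t\lesssim k^\theta .$$

**Variance.** For large $n$, we have $t\ge t_0$, and hence $\epsilon_t\le1/8$. By (5), $\tilde\lambda_m\ge3t/4$. Since $m\ge k\ge\log n$, it follows that $v_m^2\lesssim m/(nt)\lesssim r_n$. In particular, $m\in\mathcal I$ for large $n$.

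**Bias.** For large $n$, $\mathcal N(t)\ge k/2\ge\log n$. By Lemma 5, with probability at least $1-2n^{-2}$,
$$\epsilon_t^2\lesssim t^{-p}/n\lesssim k^\alpha/n\lesssim r_n .$$
In both cases $\lambda_k>t$, so Lemma 6(c,d) gives
$$a_m\lesssim k^{-s/2}+\epsilon_t+\epsilon_t\sum_{j\in\mathcal D_k}j^{-s/2}\frac t{\lambda_j-t}.$$

In Case A, the fractions are at most 1, so the last term is $O(\epsilon_t)$. In Case B, (7) and (11) bound it by a constant times
$$\epsilon_t\,t\sum_{j\in\mathcal D_k}j^{3\theta/(2+2p)}\lesssim\epsilon_t\,t\,\tau^{-3/2}.$$
The square of this is $\lesssim t^{2-p}\tau^{-3}/n\le\tau^{-1-p}/n$. By (10), $a_m^2\lesssim r_n$ in both cases.

### E.3 Conclusion

By (9), $\|\widehat B_{\widehat m}-B\|^2\lesssim A^2r_n$ outside an event of probability $O(1/n)$. Lemmas 3 and 4 then give $\mathbb E\,\ell(\widehat{\mathcal S})^2\lesssim A^2r_n+1/n\lesssim A^2r_n$. ∎

## F Proof of Theorem 2

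If $\kappa=\infty$, replace it by $(3\alpha+s)/2$. This shrinks the class and leaves $\theta$ unchanged, so we may assume $\kappa<\infty$.

### F.1 Construction

Let $k=\lceil(600n)^{1/(s+\theta)}\rceil$, which is at least $d$ for large $n$, and let $\rho=k^{-s/2}$. Choose a level $t$ and a cluster size $N$ as follows.

- *Case I: $\theta=\alpha+1$.* Take $t=k^{-\alpha}$ and $N=k$.
- *Case II: $\theta>\alpha+1$.* Take $t=k^{-\theta/(1+p)}$ and $N=\lceil t^{-p}\rceil$.

In Case II, $p\alpha\ge1$ implies $p\theta/(1+p)>1$, so $N>k$. Also $\theta/(1+p)=\min(\alpha,(2\kappa-s)/3)$ in that case, which gives
$$k^{-2\kappa}\le t^3\rho^2.\tag{12}$$
In both cases,
$$k^{-\alpha}\le t\le1,\qquad k\le N\le2t^{-p},\qquad t/N\le k^{-\theta}.\tag{13}$$

Let $\{e_j\}$ be the cosine basis of $\mathcal H$, and put
$$\lambda_j=\max\{j^{-\alpha},\,t\mathbf 1_{j\le k+N}\}+j^{-\kappa},\qquad\Gamma_0=\sum_j\lambda_je_je_j^*,\qquad u_0=k^{-1/2}\sum_{j=k+1}^{2k}e_j .$$
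Let $\mathcal E=\operatorname{span}\{e_{k+1},\dots,e_{k+N}\}$. The Varshamov–Gilbert lemma [20] provides, for $N\ge8$, at least $2^{N/8}$ sign vectors with pairwise Hamming distance at least $N/8$. They define a set $\mathcal U$ of unit vectors $N^{-1/2}\sum_{j=k+1}^{k+N}\pm e_j$ with $\langle u,u'\rangle\le3/4$ for $u\ne u'$.

For $u\in\mathcal U$, choose an orthogonal map $O_u$ that fixes $\mathcal E^\perp$ pointwise and sends $u_0$ to $u$. In Case I, use coordinate sign changes. In Case II, use the reflection along $u-u_0$. Put $\Gamma_u=O_u\Gamma_0O_u^*$.

Under $\mathbb P_u$, let $X\sim N(0,\Gamma_u)$ and define
$$\xi_1=\langle e_1+\rho u,X\rangle/\sigma,\qquad\xi_l=\langle e_l,X\rangle/\sqrt{\lambda_l}\quad(2\le l\le d).$$
Here $\sigma^2=\lambda_1+\rho^2\langle u_0,\Gamma_0u_0\rangle\in[2,4]$ does not depend on $u$. The $\xi_l$ are independent standard normal variables. With an independent $\varepsilon\sim N(0,1)$, set
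$$Y=(Y_1,0,\dots,0),\qquad Y_1=\xi_1+\sum_{l=2}^dl\operatorname{sgn}(\xi_l)+\varepsilon .$$
The target subspace is $\mathcal S_u=\operatorname{span}\{e_1+\rho u,e_2,\dots,e_d\}$. Define a reference law $\mathbb P_0$ in the same way from $(u_0,\Gamma_0)$.

### F.2 Membership in the Class

**Spectrum.** Clearly $\lambda_j\ge j^{-\alpha}$, and $\lambda_j-\lambda_{j+1}\ge j^{-\kappa}-(j+1)^{-\kappa}\ge\kappa(2j)^{-\kappa-1}$. The map $x\mapsto x/(x+z)$ is increasing, subadditive and at most $(x/z)^p$. Hence, by (13),
$$\mathcal N(z)\le\sum_j\min(1,2j^{-\alpha}/z)+(k+N)(t/z)^p\le C_\alpha z^{-p}.$$

**Tails.** We have $\operatorname{tr}\Gamma_u\le2\sum_jj^{-\alpha}+4$. The predictor is Gaussian, and the law of $Y_1$ depends only on $d$. So Assumption 1 and (SG) hold.

**Coefficients.** The eigenfunctions of $\Gamma_u$ are $O_ue_j$. In this basis, $e_1+\rho u$ has coefficient 1 at $j=1$ and coefficient $k^{-\beta}\le2^\beta j^{-\beta}$ for $k<j\le2k$. Its other coefficients vanish. Assumption 3 follows.

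**Structure.** Conditional independence holds by construction, and linearity holds because $X$ is Gaussian. Write $\mathbb E[X\mid\xi]=T\xi$. The columns of $T$ are $(\lambda_1e_1+\rho\Gamma_uu)/\sigma$ and $\sqrt{\lambda_l}e_l$ for $2\le l\le d$. They are orthogonal and have norms at least $d^{-\alpha/2}$.

Since $X-T\xi$ is centered and independent of $(\xi,Y)$, we get $M=TM_0T^*$. Here $M_0$ is the MDDO of $\xi$ given $Y$, which depends only on $d$. It remains to show that $M_0$ is nonsingular.

If $a^\top M_0a=0$, then $\mathbb E[a^\top\xi\mid Y]=0$, by the characterization of vanishing martingale difference divergence ([6]; [1, Theorem 1]). So for all real $z$,
$$0=\frac{\mathbb E[a^\top\xi\,e^{zY_1}]}{\mathbb Ee^{zY_1}}=a_1z+\sqrt{2/\pi}\sum_{l=2}^da_l\tanh(lz).$$
As $z\to\infty$, the derivatives of $z,\tanh(2z),\dots,\tanh(dz)$ have the distinct orders $1,e^{-4z},\dots,e^{-2dz}$. Hence $a=0$.

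Thus $\mathbb P_u\in\mathcal P$ once $L$ and $K$ exceed constants depending only on $\alpha,\beta,p,\kappa,d$.

### F.3 Separation and Information

For $u\ne u'$, the cosine of the angle between $e_1+\rho u$ and $e_1+\rho u'$ is $w=(1+\rho^2\langle u,u'\rangle)/(1+\rho^2)\in[0,1]$. Therefore
$$\|P_{\mathcal S_u}-P_{\mathcal S_{u'}}\|^2=1-w^2\ge1-w\ge\rho^2/8 .\tag{14}$$

We next compare the laws of $X$. In Case I they coincide. In Case II they differ only on $\mathcal E$, where $\Gamma_0=tI+F$ with $0\preceq F\preceq k^{-\kappa}I$. Since $O_u-I$ has rank one, $\Xi=\Gamma_u-\Gamma_0=O_uFO_u^*-F$ has rank at most two. It is a difference of two operators lying between $0$ and $k^{-\kappa}I$, so $\|\Xi\|\le k^{-\kappa}$. We bound the divergence by its symmetrized version, computed on $\mathcal E$, and use (12):
$$\mathrm{KL}\big(N(0,\Gamma_u)\,\|\,N(0,\Gamma_0)\big)\le\tfrac12\operatorname{tr}(\Gamma_0^{-1}\Xi\,\Gamma_u^{-1}\Xi)\le k^{-2\kappa}/t^2\le t\rho^2 .$$

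In both cases $\Gamma_u\preceq2tI$ on $\mathcal E$. The conditional laws of $Y$ given $X$ therefore contribute
$$\frac{\rho^2}{2\sigma^2}\langle u-u_0,\Gamma_u(u-u_0)\rangle\le2t\rho^2 .$$
By the chain rule, (13) and the choice of $k$,
$$\mathrm{KL}(\mathbb P_u^{\otimes2n}\,\|\,\mathbb P_0^{\otimes2n})\le6nt\rho^2\le6Nnk^{-s-\theta}\le N/100 .$$

Fano's inequality [20] states that if all these divergences are at most $\Lambda$, then every test of $u$ has maximal error probability at least $1-(\Lambda+\log2)/\log|\mathcal U|$. Here $\log|\mathcal U|\ge(N\log2)/8$, so the error probability is at least $3/4$ for large $n$. By (14), every estimator then has $\ell^2\ge\rho^2/32\asymp r_n$ with probability at least $3/4$ under some $\mathbb P_u$.

Finally, the Case I construction is valid for all $(p,\kappa)$ if $k$ is defined with $\alpha+1$ in place of $\theta$. Its members share the same covariance operator, which proves the claim for known $\Gamma$. ∎

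## G Proof of Theorem 3

**(i)** Assumption 1 gives $\|U_t\|_4^2\le\sqrt L/t$. Under (K), Minkowski's inequality gives $\|U_t\|_4^2\le\sqrt K\mathcal N(t)$. So $\|U_t\|_4^2\lesssim t^{-p}$ under either hypothesis, and Lemma 4 yields
$$\mathbb E\epsilon_t^2+\mathbb P(\epsilon_t>1/8)\lesssim t^{-2p}/n\le t^{-1-p}/n .$$

Let $k\asymp t^{-1/\alpha}$ be the largest power of two with $k^{-\alpha}/L\ge2t$. On the event $\{\epsilon_t\le1/8\}$, (5) gives $m\ge1$. By Lemma 6, $V=V_m$ is balanced, $\mu_V\ge t/2$, and $a_m\lesssim k^{-s/2}+\epsilon_t$. Furthermore,
$$\|(\Gamma_V^\dagger)^{1/2}(\Gamma+tI)^{1/2}\|^2\le1+t/\mu_V\le3,$$
so $h_V\le3\|U_t\|_4^2\lesssim t^{-p}$. Applying Proposition 1(a) conditionally on the pilot half gives
$$\mathbb E\,\ell(\widehat{\mathcal S}_V)^2\lesssim t^{s/\alpha}+t^{-1-p}/n .$$
For the stated $t$, both terms equal $n^{-s/(s+(1+p)\alpha)}$.

**(ii)** The subspace $V=\operatorname{Im}\Pi_m$ is balanced. It has $a_V^2\lesssim m^{-s}$, $\mu_V\ge m^{-\alpha}/L$ and $h_V\le m\sqrt K$. Proposition 1(a) bounds the risk by $C(m^{-s}+m^{\alpha+1}/n)$, which is the stated rate.

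**(iii)** Let $V=V_m$ and $J=\sum_{j\le2m}\lambda_j^{-1/2}\phi_j\phi_j^*$. By (K), $\|JX\|_4^2\lesssim m$. Lemma 4 gives $\mathbb E\|\Delta\|^2\lesssim1/n$ and $\mathbb E\|\Delta J\|^2\lesssim m/n$. With $c_1$ from (7), the event
$$\mathsf E=\{\|\Delta\|\le c_1m^{-\kappa}/16,\ \ \|\Delta J\|\le m^{1/2-\kappa}\}$$
therefore satisfies $\mathbb P(\mathsf E^c)\lesssim m^{2\kappa}/n\to0$.

We work on $\mathsf E$. Since $\lambda_m\ge c_1m^{-\kappa}$, the level $t=\lambda_m/2$ satisfies $\epsilon_t\le\|\Delta\|/t\le1/8$ and $\tilde\lambda_m\ge t$. Thus $V$ is balanced and $\mu_V\ge\tilde\lambda_m/2\gtrsim m^{-\alpha}$.

*Bound on $a_m$.* For $j\le m/2$, (7) and Lemma 6(b) give $\|Q_m\Pi_j\|\lesssim\|\Delta\|j^\kappa$. Apply Lemma 6(d) with the largest power of two $k\le m/2$. Since $\kappa-s/2<(\alpha+1)/2$,
$$a_m\lesssim m^{-s/2}+\|\Delta\|\,m^{(\alpha+1)/2}.$$

*Bound on $h_V$.* Put $\Pi^\perp=I-\Pi_{2m}$ and $F=\Pi^\perp P_V$. From $P_V=\widetilde\Gamma\widetilde\Gamma_V^\dagger$ and $\Pi_{2m}=J\Gamma^{1/2}$,
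$$F=(\Pi^\perp\widetilde\Gamma\Pi^\perp)F\,\widetilde\Gamma_V^\dagger+\Pi^\perp(\Delta J)\,\Gamma^{1/2}\widetilde\Gamma_V^\dagger .$$
On $\mathsf E$, we have
$$\|\Pi^\perp\widetilde\Gamma\Pi^\perp\|\le\lambda_{2m}+\|\Delta\|\le\tilde\lambda_m-\tfrac12c_1m^{-\kappa},\qquad\|\Gamma^{1/2}\widetilde\Gamma_V^\dagger\|^2\le\frac1{\tilde\lambda_m}+\frac{\|\Delta\|}{\tilde\lambda_m^2}\le\frac2{\tilde\lambda_m}.$$
Taking norms and rearranging gives $\|F\|\lesssim(m\tilde\lambda_m)^{1/2}$. Now write
$$W=(\Gamma_V^\dagger)^{1/2}\Gamma^{1/2}JX+(\Gamma_V^\dagger)^{1/2}F^*X .$$
Since $\|(\Gamma_V^\dagger)^{1/2}\Gamma^{1/2}\|=1$, we get $\|W\|\le\|JX\|+C\sqrt m\|X\|$. Hence $h_V\lesssim m$, conditionally on the pilot half.

Proposition 1(a) now gives
$$\mathbb E\big[\ell(\widehat{\mathcal S}_V)^2\mathbf 1_{\mathsf E}\big]\lesssim m^{-s}+m^{\alpha+1}/n\asymp n^{-s/(\alpha+2\beta)} .$$
Markov's inequality and $\mathbb P(\mathsf E^c)\to0$ complete the proof. ∎
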